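# Dynamic ad allocation: how often must hidden budgets be checked?

Claude

*Autonomous unpublished manuscript*

## Abstract

Slivkins (2013) showed that pay-per-click allocation of $k$ budgeted ads over $T$ rounds admits regret $O(\sqrt{kT\log T})$ even when the budgets are hidden. His algorithm only needs an oracle that says, in every round, which ads can still pay. We determine how far this requirement can be relaxed. If the oracle lags by $d$ rounds, or may be polled only $T/d$ times, the minimax regret is
$$\Theta\Big(\min\Big\{T,\ \sqrt{kT}+T^{1/3}\big(d\,\ln(1+\sqrt{k^3d/T})\big)^{2/3}\Big\}\Big).$$
With disclosed budgets, the same lag allows regret $O(\sqrt{kT\log T}+d)$. So hiding the budgets can cost a polynomial factor.

## 1 Introduction

Multi-armed bandits (*MAB*) are a standard model for choosing ads whose click-through rates (*CTRs*) must be learned. Slivkins [18] added advertisers' budgets to this model. He analyzed `BudgetedUCB`, which shows the ad with the highest upper confidence bound among those that can still pay, and proved a regret bound that is free of the budgets.

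He also observed that the algorithm never reads the budgets: an *availability oracle* is enough. This matters because advertisers may prefer to keep their budgets private. However, the oracle must be up to date in every round. When an advertiser keeps her own books, the platform hears only after some time that her money has run out, and meanwhile it shows her ad for free.

We ask how stale the oracle may be before the guarantee is lost, and what can be achieved beyond that point.

### 1.1 Problem formulation

There are $k$ ads and $T$ rounds, where $2\le k\le T$. Ad $i$ has a known *bid* (payment per click) $b_i\in(0,1]$, an unknown CTR $\mu_i$, and an unknown budget $B_i$, which is a positive multiple of $b_i$ or infinite. Write $w_i=b_i\mu_i$.

In each round the algorithm shows one ad or skips the round. An impression of ad $i$ is clicked independently with probability $\mu_i$. Each click earns $b_i$ until the ad has paid $B_i$, at which point it is *exhausted*. Its later impressions are *wasted*: they may be clicked, but they earn nothing. All other impressions are *billable*.

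The algorithm observes clicks, but learns about exhaustion only from the oracle. For an integer $1\le d\le T$, we consider two kinds of access.

- **Lag $d$.** In round $t$ the algorithm knows the clicks and exhaustion events of rounds up to $t-d$.
- **$T/d$ polls.** Clicks are seen immediately. At most $T/d$ times, at moments it chooses adaptively, the algorithm may ask for all exhaustion events so far.

The oracle model of [18] is the case $d=1$. Polling after every $d$-th round simulates lag $d$. We therefore prove upper bounds under lag and lower bounds under polling.

**Benchmark.** As in [18], regret is measured against the *greedy benchmark*. It knows the instance and always shows a non-exhausted ad with the largest $w_i$. Its expected reward is denoted OPT.

### 1.2 Our contributions

Define
$$\Psi(d)=T^{1/3}\Big(d\,\ln\big(1+\sqrt{k^3d/T}\big)\Big)^{2/3}.$$
This is $\Theta(kd)$ when $k^3d\le T$. For larger $k$ it is $T^{1/3}d^{2/3}$ up to a logarithmic factor.

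**Theorem 1.** *With hidden budgets, under either lag $d$ or $T/d$ polls, the minimax regret is $\Theta(\min\{T,\ \sqrt{kT}+\Psi(d)\})$. The implied constants are absolute.*

The lower bound holds for randomized algorithms, with budgets fixed in advance. Up to an additive $k$, its second term persists even if all CTRs are known to equal $1$.

The theorem determines how many of the $T$ oracle calls in [18] are needed.

**Corollary 2.** *Let $M^*=(T/k)^{3/4}\ln\big(1+(k^5/T)^{1/4}\big)$.*

*(a) Regret $O(\sqrt{kT})$ is achievable with at most $M^*$ polls.*

*(b) For any $A\ge1$, every algorithm with at most $M^*/A$ polls has worst-case regret $\Omega(\min\{T,\ A^{2/3}\sqrt{kT}\})$.*

As $k$ grows, $M^*$ rises like $\sqrt{kT}$, peaks at $\Theta(T^{3/5})$ around $k=T^{1/5}$, and then falls.

We complement Theorem 1 with two comparisons. The first shows that the term $\Psi$ is caused by hiding the budgets.

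**Theorem 3.** *With known budgets and lag $d$, regret $O(\sqrt{kT\log T}+d)$ is achievable.*

For example, take $k=T^{1/7}$ and $d=T^{4/7}$. Disclosed budgets allow regret $\tilde O(T^{4/7})$, whereas hidden budgets force $\Omega(T^{5/7})$.

The second shows that a new algorithm is needed.

**Proposition 4.** *Run `BudgetedUCB` with confidence constant $C\ge1$, immediate clicks, and an oracle with lag $d$. If $28C^2k^2\ln T\le d\le T/(2k)$, its regret on some instance is at least $(k-1)d/8$.*

For suitable $k=\Theta((T/\log T)^{1/3})$ and $d=\lfloor T/(2k)\rfloor$, this is linear in $T$, while the minimax regret is $\tilde O(T^{7/9})$.

### 1.3 Discussion

Here is the intuition for the rate. An ad that holds a share $p$ of the traffic when it runs out wastes about $pd$ impressions, so the algorithm should spread its traffic. Suppose it groups the ads into $L$ levels of value and serves one level at a time. Then the waste is about $Ld\ln(1+k/L)$.

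Spreading means showing ads that are up to $1/L$ worse than the best available one. Charging this loss in every round would give $T/L$, and a rate near $\sqrt{dT}$. But the coupling argument of [18] shows that regret depends only on the final impression counts. An ad shown too early costs nothing if the benchmark eventually exhausts it as well. So only the last level matters, and the loss can be held to $T/L^2$. Balancing this against the waste gives $\Psi$.

Our results are worst-case. We do not address gap-dependent bounds, and our algorithm is tuned using $T$ and $d$.

## 2 Our algorithm: `SpreadUCB`

Let $c_i(n)$ be the number of clicks in the first $n$ impressions of ad $i$. With $\ln_+=\max\{\ln,0\}$, define
$$\rho(n)=\sqrt{\frac{2\ln_+(T/(kn))}{n}},\qquad U_i(0)=1,\qquad U_i(n)=\min\Big\{U_i(n-1),\ \frac{b_ic_i(n)}{n}+\rho(n)\Big\}.$$
This is the running minimum of a MOSS index [1].

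Let $\tilde n_i(t)$ count the impressions of $i$ in rounds up to $t-d$. Call ad $i$ *$\theta$-eligible* in round $t$ if it has not been reported exhausted and $U_i(\tilde n_i(t))>\theta$. For a fixed $\theta$, eligibility is never regained once lost.

The algorithm has an integer parameter $L\ge1$, and we set $\tau=\lceil T/L\rceil$. It uses a recursive procedure.

> **Serve$(\alpha,\beta)$.**
> 1. Make repeated passes over the ads $1,\dots,k$. Show the ad at hand if it is currently $\alpha$-eligible. Otherwise move on without using a round. Stop when $\tau$ rounds have been used or no ad is $\alpha$-eligible.
> 2. If some ad is still $\alpha$-eligible, let $\gamma=(\alpha+\beta)/2$. Call Serve$(\gamma,\beta)$ and then Serve$(\alpha,\gamma)$.

`SpreadUCB` calls Serve$(\frac{j-1}{L},\frac jL)$ for $j=L,L-1,\dots,1$, and then skips any remaining rounds. It halts after round $T$. An execution of step 1 is a *phase*, and $\alpha$ is its *threshold*.

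## 3 Analysis: proof of Theorem 1

**Notation.** We use the stack realization of [18]: each ad's sequence of click outcomes is drawn in advance. Then $c_i(n)$ and $U_i(n)$ are defined for all $n$. The *lifetime* of ad $i$ is $N_i=\min\{n: b_ic_i(n)=B_i\}$, possibly infinite.

If ad $i$ gets $n_i$ impressions, then $\bar n_i=\min\{n_i,N_i\}$ of them are billable. The event that its $n$-th impression takes place and is billable is independent of its $n$-th click outcome. So the expected reward is $\mathbb E\sum_iw_i\bar n_i$.

A nonnegative integer vector $m$ is *feasible* if $m_i\le N_i$ for all $i$ and $\sum_im_i\le T$. On every realization, the greedy benchmark maximizes $\sum_iw_im_i$ over feasible vectors.

### 3.1 The lower bound

**Lemma 5.** *Let $L,s$ be positive integers with $Ls<k$, and let $G=Ld\ln(1+s)$. There are bids for which the following holds when all CTRs equal $1$. If an algorithm with at most $T/d$ polls has regret at most $R$ for all budgets, then*
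$$8R+k\ \ge\ 10^{-4}\min\{G,\ T/L^2\}.$$

We may assume $R\le T/(32L^2)$, since otherwise there is nothing to prove.

**The instance.** For each level $\ell=1,\dots,L$, create $s$ *premium* ads with bid $\frac12+\frac{\ell}{2L}$. The remaining ads are *fallback* ads, with bid $\frac14$ and infinite budget. Put
$$a=\frac{T}{Ls\ln(1+s)},\qquad h=\lceil as\rceil.$$
Note that $h\le 2T$ and $h\le 2.5\,T/L$. Premium ad $i$ has budget $b_iN_i$, where the lifetimes are independent and
$$\Pr[N_i>n]=\frac{a}{a+n}\quad(0\le n<h),\qquad \Pr[N_i>h]=0.$$
We write $\Pr$ and $\mathbb E$ for this distribution. We write $\Pr_i$ and $\mathbb E_i$ for the variant in which $N_i=\infty$ and nothing else changes.

Comparing $\sum_{n<h}a/(a+n)$ with an integral gives
$$\frac{T}{Ls}\ \le\ \mathbb E N_i\ \le\ 1+\frac T{Ls}\ \le\ \frac{2T}{Ls}. \tag{1}$$

This distribution is chosen so that $a+n$ plays two roles. It is roughly the reciprocal of the risk that a live ad with $n$ impressions runs out at the next one. It is also proportional to the likelihood ratio in favor of that ad having an infinite budget. So the ads that are safe to show are exactly the ads that are dangerous to neglect.

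**Claim 6.** *Let $W$ be the number of wasted impressions, and $Q$ the number of billable premium impressions.*

*(a) $\mathbb EW\le4R$ and $\mathbb EQ\ge T/4$.*

*(b) Under $\Pr_i$, the expected number of impressions of ads $j\ne i$ with $b_j\le b_i$ is at most $2LR+2T/L$.*

*Proof.* (a) Let $Q^*=\min\{T,\sum_iN_i\}$, with the sum over premium ads. Take the algorithm's billable premium impressions, add $Q^*-Q$ more, and give all other rounds to a fallback ad. The result is feasible, and it beats the algorithm by at least $(W+Q^*-Q)/4$. Hence $\mathbb E[W+Q^*-Q]\le4R$, where $Q^*\ge Q$.

Since $N_i\le2T$, we have $Q^*\ge T\big(1-\prod_i(1-\frac{N_i}{2T})\big)$. By independence and (1), $\mathbb EQ^*\ge(1-e^{-1/2})T\ge3T/8$. Finally, $4R\le T/8$.

(b) Under $\Pr_i$, any impression can feasibly be reassigned to $i$. This gains at least $1/(2L)$ if the impression was wasted or had a lower bid. So there are at most $2LR$ such impressions in expectation. The rest are billable impressions of other ads on the level of $i$. By (1), their expected number is at most $2T/L$. ∎

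**Blocks.** Give the algorithm extra polls after rounds $d,2d,\dots$. The polls cut time into at most $3T/d$ *blocks*, each of length at most $d$.

Condition on the algorithm's random seed. The *history* of a block consists of the answers to all earlier polls. Clicks carry no information, so the history determines the length of the block and the ads shown in it. Let $n_{iJ}$ and $y_{iJ}$ be the numbers of impressions of ad $i$ before and during block $J$.

Consider a history $H$ in which premium ad $i$ is not exhausted and has had $n<h$ impressions. The event that $H$ occurs is the intersection of $\{N_i>n\}$ with conditions on the other lifetimes. Therefore, given $H$, the lifetime $N_i$ has its original law conditioned on $N_i>n$. Moreover,
$$(a+n)\Pr[H]=a\,{\Pr}_i[H]. \tag{2}$$

Call a pair $(i,J)$ *counted* if both of the following hold:

- ad $i$ is premium, is not exhausted at the start of $J$, and has $n_{iJ}<h$;
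- block $J$ contains at least $d/24$ impressions with bid at most $b_i$.

This property is determined by the history. All sums in the next claim range over counted pairs.

**Claim 7.** *Write $n=n_{iJ}$ and $y=y_{iJ}$. Then*
$$\text{(a) }\ \mathbb E\sum y\ge\frac T8,\qquad\text{(b) }\ \mathbb E\sum(a+n+y)\le\frac{156\,T^2}{\min\{G,T\}},\qquad\text{(c) }\ \mathbb E\sum\frac{y^2}{a+n+y}\le8R+k.$$

*Proof.* (a) Under $\Pr$, a non-exhausted premium ad always has $n<h$. In a given block, consider the premium ads that are non-exhausted at its start but are not counted. Applying the definition to the one with the highest bid shows that together they get fewer than $d/24$ impressions. So $\sum y\ge Q-\frac{3T}{d}\cdot\frac d{24}$. Now use Claim 6(a).

(b) Let $K_i$ be the number of blocks $J$ for which $(i,J)$ is counted. Summing (2) over histories and averaging over the seed gives
$$\mathbb E\sum(a+n)=a\sum_{i\text{ premium}}\mathbb E_iK_i.$$
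Each of these $K_i$ blocks starts with $n<h$, so together they contain at most $h+d$ impressions of $i$. By Claim 6(b),
$$\frac d{24}\,\mathbb E_iK_i\ \le\ 2LR+\frac{2T}L+h+d\ \le\ \frac{5T}L+d.$$
There are $Ls$ premium ads, and $Lsa=T/\ln(1+s)$. Hence $\mathbb E\sum(a+n)\le120\,T^2/G+35\,T$. Adding $\sum y\le T$ proves (b).

(c) Condition on the history of a block, and let $(i,J)$ be counted. For $0\le r\le y$,
$$\Pr[N_i\le n+r\mid N_i>n]\ \ge\ \frac{r}{a+n+r}\ \ge\ \frac r{a+n+y}.$$
Impression number $n+r+1$ is wasted exactly when $N_i\le n+r$. Summing over $r<y$, the expected waste on $i$ in this block is at least $\frac{y(y-1)}{2(a+n+y)}$. Taking $r=y$, the ad runs out in this block with probability at least $\frac y{a+n+y}$.

Thus $\frac{y^2}{a+n+y}$ is at most twice the expected waste plus the probability of running out. Each ad runs out at most once, so the total is at most $2\,\mathbb EW+k\le 8R+k$. ∎

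*Proof of Lemma 5.* By Claim 7 and the Cauchy–Schwarz inequality,
$$8R+k\ \ge\ \frac{(\mathbb E\sum y)^2}{\mathbb E\sum(a+n+y)}\ \ge\ \frac{\min\{G,T\}}{64\cdot156}\ \ge\ 10^{-4}\min\{G,T\}.\qquad∎$$

### 3.2 The upper bound

For real $x>0$, let $g(x)=xd\ln(1+k/x)$.

**Lemma 8.** *Under lag $d$, `SpreadUCB` has regret at most $15\sqrt{kT}+2T/L^2+8g(L)$.*

We first prove two deterministic claims. Let $z_i$ be the largest number of impressions of $i$ in any window of $d$ consecutive rounds, and let $Z=\sum_iz_i$.

**Claim 9.** $Z\le2k+8g(L)$.

*Proof.* If $L>k$, then $Z\le kd\le g(L)/\ln2$. So assume $L\le k$. At most $L$ phases last $\tau$ rounds, and only these trigger recursion. Hence there are at most $3L$ phases. Pad with empty phases to get exactly $3L$.

For each ad $i$, fix a window attaining $z_i$ and *mark* the impressions of $i$ in it. Call a phase *long* if it has at least $d$ rounds. For a long phase $p$, let $A_p$ be the set of ads with a marked impression in $p$. For other phases, let $A_p=\emptyset$. A window meets at most two long phases, so $\sum_p|A_p|\le2k$.

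Fix a long phase. An ad shown in one of its passes was shown in all its earlier passes. Sort $A_p$ by the pass containing the ad's last marked impression in this phase, latest first. Up to and including this pass for the $r$-th ad, all of the first $r$ ads are shown in every pass. So the marked impressions of the $r$-th ad in this phase are at least $r$ rounds apart, and there are at most $1+d/r$ of them.

Thus phase $p$ has at most $|A_p|+d\,(1+\ln(1+|A_p|))$ marked impressions. This bound also holds for phases that are not long. By concavity,
$$Z\le2k+3Ld\,\big(1+\ln(1+k/L)\big)\le2k+8g(L),$$
where the last step uses $\ln(1+k/L)\ge\ln2$. ∎

Define the *score* of a vector $m$ as $V(m)=\sum_i\sum_{n=1}^{m_i}U_i(n)$. Comparing allocations through running minima of indices is an idea from Weber's proof of the Gittins index theorem [21].

**Claim 10.** *For every feasible $m$, we have $V(m)\le V(\bar n)+2\tau/L+Z$.*

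*Proof.* By induction, no ad is $\beta$-eligible when Serve$(\alpha,\beta)$ starts, and no ad is $\alpha$-eligible when it returns. If round $T$ belongs to the phase of Serve$(\alpha,\beta)$, set $\lambda=\beta$. If round $T$ is skipped, set $\lambda=0$.

In either case no ad is $\lambda$-eligible in round $T$. Hence $U_i(n)\le\lambda$ whenever $\bar n_i<n\le N_i$, and so
$$V(m)\le\lambda T+\sum_i\sum_{n=1}^{\bar n_i}(U_i(n)-\lambda)_+. \tag{3}$$
If $\lambda=0$ we are done, so assume $\lambda>0$.

Let $\theta_t$ be the threshold in round $t$. Calls that returned before round $T$ have thresholds at least $\lambda$. The calls still open form a chain. The one at depth $j\ge0$ has threshold at least $\lambda-2^{-j}/L$, and its phase has at most $\tau$ rounds. Therefore
$$\sum_t\min\{\theta_t,\lambda\}\ge\lambda T-2\tau/L.$$

Suppose the $n$-th impression of ad $i$ occurs in round $t$, and $n>z_i$. Then $n-z_i\le\tilde n_i(t)<N_i$. It follows that $1\le n-z_i\le\bar n_i$ and $U_i(n-z_i)>\theta_t$. This accounts for all but $Z$ rounds, so
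$$\sum_i\sum_{n=1}^{\bar n_i}\min\{U_i(n),\lambda\}\ge\lambda T-2\tau/L-Z.$$
Combining this with (3) proves the claim. ∎

It remains to relate scores to rewards. The deviation estimates follow the usual analysis of MOSS [1].

**Claim 11.** *(a) $\mathbb EV(\bar n)\le\mathbb E\sum_iw_i\bar n_i+6\sqrt{kT}$.*

*(b) There is a random feasible vector $m$ with $\mathbb EV(m)\ge\mathrm{OPT}-5.5\sqrt{kT}$.*

*Proof.* Let $\epsilon=\sqrt{k/T}$.

(a) We have $U_i(n)-w_i\le\epsilon+\rho(n)+(c_i(n)/n-\mu_i-\epsilon)_+$. The function $\rho$ is non-increasing, so $\sum_{n\ge1}\rho(n)\le\int_0^{T/k}\rho=2\sqrt\pi/\epsilon$. By Hoeffding's inequality,
$$\sum_{n\ge1}\mathbb E\Big(\frac{c_i(n)}n-\mu_i-\epsilon\Big)_+\le\int_\epsilon^\infty\sum_{n\ge1}e^{-2nx^2}\,dx\le\frac1{2\epsilon}.$$
The total is at most $\epsilon T+k(2\sqrt\pi+\frac12)/\epsilon\le6\sqrt{kT}$.

(b) Let $D_i=\sup_n(w_i-U_i(n))_+$. Hoeffding's maximal inequality states that
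$$\Pr[\exists n\le N:\ n\mu_i-c_i(n)\ge u]\le e^{-2u^2/N}.$$
Apply it to each range $2^j\le n<2^{j+1}$, with $N=2^{j+1}$ and $u=2^j(\rho(2^{j+1})+x)$. This gives
$$\Pr[D_i>x]\le\sum_{j\ge0}2^{j+1}\epsilon^2e^{-2^jx^2}\le\frac{4\epsilon^2}{x^2}.$$
Hence $\mathbb ED_i\le4\epsilon$.

Let $x_i$ be the benchmark's expected number of impressions of ad $i$. Then
$$\mathrm{OPT}=\sum_iw_ix_i,\qquad\sum_ix_i\le T,\qquad w_ix_i\le B_i. \tag{4}$$
Set $u_i=\lfloor x_i\rfloor$ and $m_i=\min\{u_i,N_i\}$. Since $w_iu_i\le B_i$ and $c_i(u_i)$ has variance at most $u_i/4$,
$$w_i\,\mathbb Em_i=\mathbb E\min\{b_ic_i(u_i),B_i\}\ge w_iu_i-\tfrac12\sqrt{u_i}.$$
Also $V(m)\ge\sum_i(w_im_i-u_iD_i)$. Taking expectations gives $\mathbb EV(m)\ge\mathrm{OPT}-k-\frac12\sqrt{kT}-4\sqrt{kT}$, and $k\le\sqrt{kT}$. ∎

Lemma 8 follows from Claims 9–11, using $2\tau/L\le2T/L^2+2$ and $2\le k\le\sqrt{kT}$.

### 3.3 Matching the bounds

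The function $g$ is increasing, and it satisfies $g(2x)\le2g(x)$ and $g(x)\le kd$. Let $x_*$ be the unique solution of $g(x)=T/x^2$. Put $y=k/x_*$ and $\xi=\sqrt{k^3d/T}$. Then
$$g(x_*)^3=Td^2\ln^2(1+y),\qquad\xi^2=\frac{y^3}{\ln(1+y)}.$$
Since $\frac y{1+y}\le\ln(1+y)\le y$, we get $1+y\le1+\xi\le(1+y)^{3/2}$. Therefore
$$g(x_*)\le\Psi(d)\le\tfrac32\,g(x_*). \tag{5}$$

*Proof of Theorem 1.* For the upper bound, if $x_*<1$ then $\Psi(d)>T$, and the trivial bound $T$ suffices. Otherwise, Lemma 8 with $L=\lceil x_*\rceil$ gives regret at most $15\sqrt{kT}+18\Psi(d)$.

For the lower bound, let $R$ be an algorithm's worst-case regret. Unit bids and infinite budgets give the standard Bernoulli MAB problem. Its minimax regret is at least $\sqrt{kT}/20$ for $2\le k\le T$ [2]. So $R\ge\sqrt{kT}/20\ge k/20$.

Now apply Lemma 5 with
$$L=\min\{k-1,\ \max\{1,\lfloor x_*\rfloor\}\},\qquad s=\lfloor(k-1)/L\rfloor.$$
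We have $(1+s)^2\ge2+s\ge1+k/L$, so $G\ge g(L)/2$. There are two cases.

- If $x_*<1$, then $L=1$ and $G\ge T/2$.
- If $x_*\ge1$, then $T/L^2\ge g(x_*)$. Also $g(L)\ge g(x_*)/2$, because either $L\ge x_*/2$, or else $L\ge k/2$ and $g(L)\ge kd/2$.

In both cases Lemma 5 and (5) give $28R\ge8R+k=\Omega(\min\{T,\Psi(d)\})$. ∎

*Proof of Corollary 2.* Let $d^*=T/M^*$, which lies in $[1,T]$. For this real value of $d$ we have $x_*=(T/k)^{1/4}$, so $\Psi(d^*)=\Theta(\sqrt{kT})$ by (5). The function $\Psi(d)/d^{2/3}$ increases, $\Psi(d)/d$ decreases, and $\Psi(T)\ge T$. Apply Theorem 1 with $d=\lceil d^*\rceil$ for (a), and with $d=\min\{T,\lfloor Ad^*\rfloor\}$ for (b). ∎

## 4 Analysis: the two comparisons

### 4.1 Known budgets: proof of Theorem 3

With known budgets, spending can be paced over the whole horizon. We learn the pace by policy elimination, an idea taken from [8, 3].

For nonnegative vectors $p$, let $f(p)=\sum_i\min\{p_iw_i,\ B_i/T\}$. This function is concave and monotone, with $f(0)=0$. Let $p^*$ maximize it over the probability simplex. By (4), $\mathrm{OPT}\le Tf(p^*)$.

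**Schedule.** Assume $T\ge8(d+k)$, since otherwise the theorem is trivial. Set
$$F=\Big\lfloor\log_2\frac T{4(d+k)}\Big\rfloor,\qquad t_e=2^{e-F-2}(T-2kF)\quad(e=1,\dots,F).$$
Then $2kF\le T/2$ and $d\le t_1\le4(d+k)$. Also $\sum_e2t_e=T-2kF-2t_1$. Let $\Lambda=2\ln T$ and $\epsilon_e=2\sqrt{\Lambda k/t_e}$.

Let $P_1$ be the simplex. Epoch $e$ proceeds as follows.

1. Choose $p^e\in P_e$ maximizing $\sum_i\ln p_i$.
2. Make two passes, each giving $\lceil t_ep^e_i\rceil$ slots to each ad $i$. A slot is a skipped round if its ad has been reported exhausted.
3. Let $\hat w_i$ be $b_i$ times the empirical CTR of all reported impressions of $i$. Define $\hat f$ like $f$, with $\hat w$ in place of $w$. Set $P_{e+1}=\{q\in P_e:\hat f(q)\ge\max_{P_e}\hat f-2\epsilon_e\}$.

The epochs fit into $T$ rounds, and any remaining rounds are skipped. Each $P_e$ is convex and compact. It contains a strictly positive vector, by induction and the continuity of $\hat f$. First-order optimality of $p^e$ gives
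$$\sum_iq_i/p^e_i\le k\quad\text{for all }q\in P_e. \tag{6}$$

**Estimation.** With probability at least $1-2/T^2$, we have $|c_i(n)-n\mu_i|\le\sqrt{\Lambda n}$ for all $i$ and all $n\le T$. Assume this event, whose failure adds $O(1)$ to the regret. We claim that $|\hat f-f|\le\epsilon_e$ on $P_e$.

The second pass lasts at least $d$ rounds, so the first pass is reported by step 3. Fix $q\in P_e$, and let $n$ be the number of reported impressions of ad $i$.

If $i$ is not reported exhausted, then $n\ge t_ep_i^e$. Its term has error at most $q_i\sqrt{\Lambda/(t_ep^e_i)}$. By Cauchy–Schwarz and (6), these errors sum to at most $\sqrt{\Lambda k/t_e}$.

If $i$ is reported exhausted, then $n\hat w_i\ge B_i$. With $x=Tq_i$, we have
$$|\min\{x\hat w_i,B_i\}-\min\{xw_i,B_i\}|\le\sqrt{\Lambda x}.$$
For $x\le n$, this follows from $|\hat w_i-w_i|\le\sqrt{\Lambda/n}$. For $x>n$, the first minimum equals $B_i$, and $xw_i\ge B_i-\sqrt{\Lambda n}$. After division by $T$, these errors sum to at most $\sqrt{\Lambda k/T}$. This proves the claim.

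Consequently $p^*$ is never eliminated, and $f(p^{e})\ge f(p^*)-4\epsilon_{e-1}$ for $e\ge2$.

**Reward.** Ad $i$ gets $\nu_i\ge\sum_e2t_ep_i^e$ slots and pays $\min\{b_ic_i(\nu_i),B_i\}$. By monotonicity and concavity, the reward is at least
$$Tf(\nu/T)-\sqrt{\Lambda kT}\ \ge\ \sum_e2t_ef(p^e)-\sqrt{\Lambda kT}.$$
This falls short of $Tf(p^*)$ by at most
$$2kF+4t_1+\sum_{e\ge2}8t_e\epsilon_{e-1}+\sqrt{\Lambda kT}=O\big(\sqrt{kT\log T}+d\big).\qquad∎$$

### 4.2 `BudgetedUCB`: proof of Proposition 4

Let all CTRs equal $1$. Ad $i\in\{1,\dots,k-1\}$ has bid $\frac12+\frac i{2k}$ and lifetime $d$. Ad $0$ has bid $\frac14$ and infinite budget. After $n$ impressions, the index of ad $j$ is $b_j\big(1+C\sqrt{\ln T/(1+n)}\big)$, where we take the empirical CTR of an unseen ad to be $1$.

Suppose ad $j<i$ is shown while ad $i$ is believed available. Comparing indices shows that ad $j$ then has at most $4C^2k^2\ln T/(i-j)^2$ impressions, including this one. So, as long as $i$ is believed available, the lower ads get at most $7C^2k^2\ln T\le d/4$ impressions in total.

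In particular, ad $i$ cannot run out until all higher ads are reported exhausted. It is then believed available for another $d-1$ rounds. In these rounds it gets at least $d-1-d/4\ge d/2$ wasted impressions.

Each ad $i\ge1$ is shown at most $2d$ times, so all of them are reported exhausted within $2kd\le T$ rounds. Every wasted impression could have earned $\frac14$ on ad $0$. The regret is therefore at least $(k-1)d/8$. ∎

## 5 Related work

The model, the greedy benchmark, the stack coupling and the availability oracle are due to Slivkins [18]. For per-ad budgets, Jiang and Srikant [10] and Combes, Jiang and Srikant [7] study instance-dependent regret, the latter with asymptotic lower bounds. Bandits with knapsacks [3, 16] handle far more general constraints, with known budgets. To our knowledge, neither line of work considers hidden budgets whose exhaustion is reported late.

In sleeping bandits [12], mortal bandits [6] and dying experts [17], actions also become unavailable, but the learner is told before it acts.

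**Delayed feedback.** For stochastic MAB without budgets, a fixed delay adds $O(kd)$ to the regret of UCB [11]. Lancewicki et al. [13] show that UCB can suffer this much because its reward estimates are stale. They also show that round-robin elimination reduces the additive term to $\tilde O(d)$, and our use of round-robin within a phase follows them. Proposition 4 has a different cause, since clicks there are seen immediately.

For adversarial rewards, the optimal rate is $\sqrt{kT}+\sqrt{dT\log k}$ [5, 22]. Up to logarithms, Theorem 1 places hidden budgets with many ads strictly between these two settings: the delay term is $T^{1/3}d^{2/3}$, rather than $d$ or $\sqrt{dT}$. Corollary 2 also contrasts with batched stochastic MAB, where $O(\log\log T)$ rounds of feedback give near-optimal regret [4, 15].

**Ad allocation and scheduling.** Guha, Munagala and Pál [9] give constant-factor approximations for Bayesian allocation with known budgets and delayed feedback. Udwani [19] and Vazirani [20] study budget-oblivious AdWords, where exhaustion is revealed at once. Unknown lifetimes resemble the unknown job sizes of non-clairvoyant scheduling [14], where hiding one very long job is a familiar device. Our lifetime distribution is a truncated form of the equal-revenue distribution from auction theory.
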